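\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}

\title{From Relative to Absolute: Sharp Accuracy Thresholds for\\ Removing Relative Positional Encoding from Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative positional encoding (RPE) adds a Toeplitz matrix to the attention logits. Luo et al.\ showed that plain dot-product attention needs dimension about $n$ to reproduce it exactly on $n$ tokens, and suggested that it cannot be approximated well either. We determine the accuracy at which this obstruction begins. For every $\eta>0$, every RPE can be replaced by absolute position vectors of dimension $n^{1-\Omega(\eta^2/\log(1/\eta))}$, with error $n^{-1+\eta}$ in total variation and $n^{-1/2+\eta}$ in KL divergence. The guarantee holds for every query and uniformly over all inputs with bounded content logits. Both error exponents are optimal: at $\eta=0$, an explicit RPE requires dimension $\Omega(n)$. For the $p$-th moment of the log-probability error, $1\le p\le2$, the threshold is $n^{-1+p/2}$. For kernelized attention with a periodic RPE, we show that the error left by polynomially fewer than $n$ signed features is asymptotically equal to the mass in the sharp peaks of the RPE. In contrast, dimension $\Omega(n/\log n)$ can be necessary if the features must be nonnegative, or if only the ranking of the keys must be preserved.
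\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} can be told about word order in two ways. Absolute encodings attach a vector to each position, so that positions interact through the dot product of queries and keys. Relative positional encoding (RPE) \cite{shaw,raffel} adds to each logit a term that depends on the offset between two positions. The distinction matters for efficient attention, because methods such as kernelized attention \cite{katharopoulos,performer} are designed for dot products.

Luo et al.\ \cite{luo} proved that, when $n>d+1$, some RPE on $n$ tokens is not reproduced by any dot-product attention of dimension $d$. They took this as evidence that RPE is out of reach of methods that approximate dot products, and handled it separately with the Fast Fourier Transform. Other works do fold positional biases into queries and keys, through random Fourier representations \cite{liutkus,flt} or low-rank factorizations \cite{flashbias}, or replace them by random block masks \cite{wolfson}. These methods rely on special structure in the bias.

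The result of \cite{luo} is about exact equality, and it leaves the approximation question open. There is good reason to expect a negative answer. A typical Toeplitz matrix has a nearly flat spectrum, so no matrix of rank $o(n)$ is close to it in Frobenius norm.

We show that every RPE can nevertheless be absorbed into the dot product with polynomially fewer than $n$ dimensions, and we find the exact error exponents at which this stops being possible. The reason is an asymmetry of the softmax. Raising one logit can ruin a row, but lowering a logit costs only the probability that it carried. We lower the rank of the bias by making a few of its entries very negative. There are $n^{\eta}$ such entries in each row, and their size is about $\sqrt n$. These two numbers determine the thresholds, and one explicit RPE shows that no construction has better ones.

The construction builds on matrix non-rigidity. Alman and Williams \cite{aw} showed that changing few entries lowers the rank of the Walsh--Hadamard matrix. Dvir and Liu \cite{dl} proved that $n^\eta$ changes per row bring any Toeplitz matrix to rank $n/\exp(\eta^{c_1}(\log n)^{c_2})$, a subpolynomial saving. Malykhin \cite{malykhin} and Sinai \cite{sinai} proved $L_p$ analogues, for $p<2$, for the Walsh and trigonometric systems. For attention, it is not enough to bound the number of changes. We must also control their size and their sign, and keep them away from the entries that carry the attention mass.

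The same tools identify what RPE adds to kernelized attention. Luo et al.\ observed that it restores sharp attention patterns after queries and keys are normalized. We prove that, for signed features and on a polynomial scale, sharpness is the only obstruction to removing a periodic RPE. We also prove nearly linear lower bounds that support their conclusion in two other settings: nonnegative features, and exact preservation of rankings.

\section{Preliminary}

\subsection{Attention with RPE and Its Dot-Product Substitutes}

Positions are indexed by $[n]=\{0,\dots,n-1\}$. Logarithms are natural unless a base is shown, and $c$ denotes a positive absolute constant that may differ between statements. An \emph{RPE} is a Toeplitz matrix $B=(b_{j-i})_{i,j\in[n]}$ with arbitrary real entries. It is \emph{periodic} if $b_s$ depends only on $s\bmod n$. Let $C$ be the matrix of content logits, that is, of dot products between queries and keys. Attention with RPE has weights
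\[
A=\softmax(C+B),
\]
where the softmax acts on each row. We assume $|C_{ij}|\le R$ for a constant $R$. The normalized model of \cite{luo} has $R=1$. We write $A^0=\softmax(B)$.

A \emph{substitute of dimension $d$} is a real matrix $Z$ of rank at most $d$. It may depend on $B$ but not on $C$, and it gives the weights
\[
\hat A=\softmax(C+Z).
\]
Write $Z_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\R^d$. Then $\hat A$ is ordinary dot-product attention, with $u_i$ appended to query $i$ and $v_j$ appended to key $j$.

\subsection{Measures of Error}

We compare the rows $A_i$ and $\hat A_i$ by the following losses. To each we assign a \emph{critical exponent} $a$.
\begin{center}
\begin{tabular}{lll}
\toprule
Loss & Definition & Critical exponent $a$\\
\midrule
Total variation & $\|A_i-\hat A_i\|_1$ & $1$\\
KL divergence & $\sum_j A_{ij}\log(A_{ij}/\hat A_{ij})$ & $1/2$\\
$L_p$, for $1\le p\le 2$ & $\sum_j A_{ij}\,|\log(A_{ij}/\hat A_{ij})|^p$ & $1-p/2$\\
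\bottomrule
\end{tabular}
\end{center}
The first loss is the one used in \cite[Theorem 3]{luo}. It equals the largest output error over all values in $[-1,1]$. The second is the excess cross-entropy when $\hat A$ is fitted to $A$.

\section{Absorbing RPE into Queries and Keys}

We first construct substitutes of sublinear dimension, then show that their errors are optimal, and finally turn to kernelized attention. All proofs are in Appendix~\ref{app}.

\subsection{Every RPE Fits into Sublinearly Many Dimensions}

We start from a low-rank plus sparse decomposition in which the sparse part has controlled size.

\begin{lemma}\label{lem:dec}
Let $0<\eta\le1/2$ and $\kappa=c\eta^2/\log(1/\eta)$. For $n\ge n_0(\eta)$ there is a set $\Omega\subseteq[n]^2$, with at most $n^\eta$ elements in each row, that has the following property. For every real Toeplitz matrix $T=(t_{j-i})$ there is a real matrix $S$ supported on $\Omega$ with
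\[
\rank(T-S)\le n^{1-\kappa}
\qquad\text{and}\qquad
\max_{i,j}|S_{ij}|\le n^{\eta}\|t\|_2 .
\]
\end{lemma}

The proof uses the fact that a unitary Fourier matrix has order dividing four. A tensor product of Fourier matrices is therefore a function of one operator with a concentrated integer spectrum. We interpolate this function on the window of concentration, as Alman and Williams \cite{aw} do for parity. The factorization into prime orders and the passage from Fourier matrices to circulants come from \cite{dl}. Sinai \cite{sinai} also exploits the eigenvalues of the prime-order factors.

\begin{theorem}[Sublinear substitutes]\label{thm:upper}
Let $0<\eta\le 1/2$, $R\ge0$ and $n\ge n_0(\eta,R)$. Every RPE has a substitute of dimension at most
\[
n^{1-c\eta^2/\log(1/\eta)}
\]
with the following guarantee. For every $C$ with entries in $[-R,R]$ and every row, each loss with critical exponent $a$ is at most $n^{-a+\eta}$.
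\end{theorem}

One substitute serves all inputs and all of the losses. The RPE need not be smooth, decaying or bounded.

\subsection{The Critical Exponents Cannot Be Improved}

Define the Rudin--Shapiro polynomials by $P_0=Q_0=1$ and
\[
P_{l+1}=P_l+z^{2^l}Q_l,\qquad Q_{l+1}=P_l-z^{2^l}Q_l .
\]
Then $P_l=\sum_{t<2^l}\rho_tz^t$ for one sequence of signs $\rho=(1,1,1,-1,\dots)$. For $|z|=1$ and all $l$ and $n$, they satisfy \cite{rudin}
\begin{equation}\label{eq:rs}
|P_l(z)|^2\le 2^{l+1},\qquad \Big|\sum_{t<n}\rho_tz^t\Big|\le5\sqrt n .
\end{equation}
The \emph{Rudin--Shapiro RPE} is $B_{ij}=\rho_{(j-i)\bmod n}$. It is circulant, so its operator norm is at most $5\sqrt n$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Take the Rudin--Shapiro RPE and $C=0$. For every substitute of dimension $d\le n/50-1$, each loss with critical exponent $a$ has mean at least $c\,(d+1)^{-a}$ over the rows.
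\end{theorem}

For a given loss, let $d_n(\varepsilon)$ be the least dimension in which every RPE has a substitute with loss at most $\varepsilon$, for all rows and all $C$ with entries in $[-R,R]$. Always $d_n(\varepsilon)\le n$. The two theorems give a dichotomy.

\begin{corollary}[Sharp thresholds]\label{cor}
Fix $R\ge 0$, $\theta>0$ and a loss with critical exponent $a$. Then
\[
d_n(n^{-\theta})\le n^{1-\Omega(1)}\quad\text{if }\theta<a,
\qquad\qquad
d_n(n^{-\theta})=\Theta(n)\quad\text{if }\theta\ge a .
\]
\end{corollary}

At $p=2$, even a small constant loss requires linear dimension. The same holds for the $\chi^2$ divergence. Indeed, with $E_{ij}=\log(\hat A_{ij}/A_{ij})$,
\[
\sum_j A_{ij}^2/\hat A_{ij}-1=\sum_jA_{ij}\big(e^{E_{ij}}+e^{-E_{ij}}-2\big)\ge\sum_jA_{ij}E_{ij}^2 .
\]

The case $p=2$ also shows that large logits are unavoidable. In Theorem~\ref{thm:lower}, put $M=2+2\max|Z_{ij}|$. Then $|E_{ij}|\le M$, so $E_{ij}^2\le3M^2|e^{E_{ij}}-1|$. A mean total variation of $\varepsilon$ therefore forces $M\ge c\,\varepsilon^{-1/2}$. At $\varepsilon=n^{-1+\eta}$, this matches the logits of our construction up to a factor $n^{O(\eta)}$. Thus the saving in dimension is paid for by large queries or keys, the regime in which \cite{luo} found random features to be unreliable.

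\subsection{Sharpness Is What RPE Adds to Kernelized Attention}

In kernelized attention with RPE, the weights in row $i$ are proportional to $A^0_{ij}K_{ij}$, where $K_{ij}=\langle\phi(q_i),\phi(k_j)\rangle$. Replace $A^0_{ij}$ by $Y_{ij}=\langle u_i,v_j\rangle$. The result is kernelized attention without RPE, with features $\phi(q_i)\otimes u_i$ and $\phi(k_j)\otimes v_j$. If $K_{ij}\in[e^{-R},e^R]$ and $\|A^0_i-Y_i\|_1\le\varepsilon\le e^{-2R}/2$, then the normalized weights change by at most $4e^{2R}\varepsilon$ in $\ell_1$. Conversely, kernelized attention with $r$ features and no RPE has a weight matrix of rank at most $r$. We therefore study
\[
\mathrm{err}(r)=\inf_{\rank Y\le r}\ \max_i\|A^0_i-Y_i\|_1 .
\]
For a periodic RPE, the rows of $A^0$ are shifts of one probability vector. Let $\sigma(s)$ be the sum of its $s$ largest entries.

\begin{theorem}[The error is the mass of the peaks]\label{thm:kernel}
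Every periodic RPE satisfies the following.
\begin{enumerate}
\item[(i)] If $r\ge0$ and $s\ge1$ are integers with $8(r+1)s^2\le n$, then $\mathrm{err}(r)\ge\sigma(s)-1/s$.
\item[(ii)] If $0<\delta\le1$ and $n\ge n_0(\delta)$, then
$\mathrm{err}\big(n^{1-c\delta^2/\log(2/\delta)}\big)\le\sigma(\lceil n^\delta\rceil)+n^{-\delta/4}$.
\end{enumerate}
Consequently, for any sequence of periodic RPEs, one for each $n$,
\[
\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \mathrm{err}(n^{1-\gamma})
=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sigma(\lceil n^\delta\rceil).
\]
\end{theorem}

In particular, any periodic RPE with bounded entries can be removed with vanishing error by $n^{1-c}$ positional features. These features take both signs. Positive features, such as those of \cite{performer}, cannot achieve this.

\begin{proposition}\label{prop:pos}
Take the Rudin--Shapiro RPE with $n$ large. If $u_i,v_j\in\R_{\ge0}^r$ and $\|A^0_i-Y_i\|_1\le1/10$ for all $i$, then $r\ge cn/\log n$.
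\end{proposition}

\section{More Analyses}

\paragraph{Preserving the ranking of keys takes nearly linear dimension.}
One may give up on probabilities and ask only that each query order the keys correctly, as top-$k$ attention does. Such requirements are usually studied through sign-rank \cite{weller}, for which Forster's spectral bound \cite{forster} gives at most $\sqrt n$. Logarithmically many bias levels are enough for a nearly linear bound with an explicit matrix.

\begin{theorem}\label{thm:rank}
Let $n\ge4$ and $B_{ij}=\rho_t\,2^{-\ell(t)}$, where $t=(j-i)\bmod n$ and $\ell(t)$ is the number of binary digits of $t$, with $\ell(0)=0$. Suppose that $Z_{ij}>Z_{ij'}$ whenever $B_{ij}>B_{ij'}$. Then
\[
\rank Z\ge\frac{n}{40\log_2n}-1 .
\]
\end{theorem}

No margin or bound on $Z$ is assumed. By Lemma~\ref{lem:dec}, the dimension falls to $n^{1-\kappa}$ once each query may misplace $n^\eta$ keys.

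\paragraph{The substitute must be tailored to the RPE.}
The next bounds use the counting method of \cite{afr}. Part (i) splits a Toeplitz matrix into blocks as in \cite{gt}.

\begin{proposition}\label{prop:count}
Let $n$ be large and $C=0$, and require mean total variation at most $1/100$.
\begin{enumerate}
\item[(i)] Some RPE with entries $\pm1$ requires dimension at least $c\sqrt n$.
\item[(ii)] Some bias with entries $\pm1$, not required to be Toeplitz, requires dimension at least $cn$.
\item[(iii)] Fix key vectors $v_j$ of dimension at most $cn$ in advance. Then for some RPE with entries $\pm1$, no choice of query vectors meets the requirement.
\end{enumerate}
\end{proposition}

Hence Theorem~\ref{thm:upper} depends on shift invariance, and it cannot be attained with a fixed table of keys such as a sinusoidal one.

\section{Conclusion}

We have located the accuracy at which RPE separates from dot-product attention of polynomially sublinear dimension. The threshold is $n^{-1}$ in total variation, $n^{-1/2}$ in KL divergence and $n^{-1+p/2}$ in $L_p$. For kernelized attention with signed features, only the sharp part of a periodic RPE cannot be absorbed.

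These are results about expressive power. The constant $c$ is small and $n_0$ is very large, so the construction does not compete in speed with the FFT method of \cite{luo}. We also do not determine the optimal dimension above the thresholds. At total variation $n^{-1+\eta}$, the saving in the exponent lies between $\Omega(\eta^2/\log(1/\eta))$ and $\eta$. For the related rigidity problem of the Walsh--Hadamard matrix over $\mathbb F_3$, the quadratic order is the correct one \cite{ph}. At small constant total variation, the dimension lies between $c\sqrt n$ and $n^{1-c}$.

\begin{thebibliography}{99}\small
\bibitem{aw} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
\bibitem{afr} N. Alon, P. Frankl and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
\bibitem{performer} K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
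\bibitem{flt} K. Choromanski et al. Learning a Fourier transform for linear relative positional encodings in Transformers. AISTATS, 2024.
\bibitem{dl} Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. Theory of Computing, 2020. arXiv:1902.07334.
\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.
\bibitem{gt} O. Goldreich and A. Tal. Matrix rigidity of random Toeplitz matrices. Computational Complexity, 2018.
\bibitem{kr} B. Kashin and A. Razborov. Improved lower bounds on the rigidity of Hadamard matrices. Mathematical Notes, 1998.
\bibitem{katharopoulos} A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: Fast autoregressive Transformers with linear attention. ICML, 2020.
\bibitem{liutkus} A. Liutkus et al. Relative positional encoding for Transformers with linear complexity. ICML, 2021.
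\bibitem{luo} S. Luo, S. Li, T. Cai, D. He, D. Peng, S. Zheng, G. Ke, L. Wang and T.-Y. Liu. Stable, fast and accurate: Kernelized attention with relative positional encoding. NeurIPS, 2021. arXiv:2106.12566.
\bibitem{malykhin} Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. Journal of Complexity, 2022.
\bibitem{raffel} C. Raffel et al. Exploring the limits of transfer learning with a unified text-to-text Transformer. JMLR, 2020.
\bibitem{rudin} W. Rudin. Some theorems on Fourier coefficients. Proc. Amer. Math. Soc., 1959.
\bibitem{ph} Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh--Hadamard rigidity. arXiv:2612.21418, 2026.
\bibitem{shaw} P. Shaw, J. Uszkoreit and A. Vaswani. Self-attention with relative position representations. NAACL, 2018.
\bibitem{sinai} A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170, 2026.
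\bibitem{vaswani} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 1968.
\bibitem{weller} O. Weller, M. Boratko, I. Naim and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\bibitem{wolfson} D. Wolfson and T. Wagner. Positional LSH: Binary block matrix approximation for attention with linear biases. arXiv:2605.09472, 2026.
\bibitem{flashbias} H. Wu et al. FlashBias: Fast computation of attention with bias. NeurIPS, 2025.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:dec}}

\begin{proof}
Let $u\ge12$ be an integer, to be chosen at the end, and put $m=u^2$. Let $2=\pi_1<\dots<\pi_m$ be the first $m$ primes, and let $q=\pi_2\cdots\pi_m$. Since $\pi_l\ge l$ and $\pi_m\le m^2$, we have $\log q=\Theta(u^2\log u)$. Assume $n\ge q$ and set
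\[
k=\lceil\log n/\log q\rceil,\qquad N=km=u^2k,\qquad D=6uk .
\]
Then $k\le2\log n/\log q$ and $2D\le N$.

\emph{Step 1: embedding in a group.}
Let $G=(\mathbb Z/2q\mathbb Z)^k$, so that $|G|\le2^kqn$. Send $i\in[n]$ to its vector $x(i)\in G$ of base-$q$ digits. For $z\in G$ with coordinates $-q<z_l<q$, define $g(z)=t_s$, where $s=\sum_{l<k} z_lq^l$, provided that $|s|<n$. Put $g=0$ at all other points. Then $g(x(j)-x(i))=t_{j-i}$, so $T$ is a submatrix of $M=(g(y-x))_{x,y\in G}$.

An integer $s$ has at most $2^k$ such representations, because each $z_l$ is determined modulo $q$ by $s$ and the earlier digits. Thus $\|g\|_2\le2^{k/2}\|t\|_2$.

By the Chinese remainder theorem, $G$ is a product of $N$ cyclic groups of prime order, which we call \emph{axes}. Let $F$ be the tensor product of their unitary Fourier matrices. Then $M=F\Delta F^*$ with $\Delta$ diagonal and $\|\Delta\|_F^2=|G|\,\|g\|_2^2$. Obtain $\Delta'$ by setting to zero the entries of modulus greater than $e^k\|g\|_2$. Then
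\begin{equation}\label{eq:delta}
\rank(\Delta-\Delta')\le e^{-2k}|G|,\qquad \|\Delta'\|\le e^k2^{k/2}\|t\|_2 .
\end{equation}

\emph{Step 2: a sparse matrix that agrees with $F$ on a large subspace.}
The square of the Fourier matrix of one axis is the reflection $x\mapsto-x$, so its fourth power is the identity. The Fourier matrix of axis $l$ therefore equals $\iu^{H_l}$, where $\iu=\sqrt{-1}$ and $H_l$ is Hermitian with eigenvalues in $\{0,1,2,3\}$. Let $H_l$ act as the identity on the other axes, and put $H=\sum_{l=1}^NH_l$. Then $F=\iu^H$.

On a uniformly random vector of a product eigenbasis, the eigenvalue of $H$ is a sum of $N$ independent variables in $\{0,1,2,3\}$. By Hoeffding's inequality, it differs from its mean by more than $D/2$ with probability at most $2e^{-D^2/(18N)}=2e^{-2k}$. So there is an integer $\lambda_0\in[0,3N]$ such that all but $2e^{-2k}|G|$ eigenvalues lie in $\{\lambda_0,\dots,\lambda_0+D\}$. Define
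\[
P(\lambda)=\iu^{\lambda_0}\sum_{h=0}^D\binom{\lambda-\lambda_0}{h}(\iu-1)^h,
\qquad W=P(H).
\]
By the binomial theorem, $P(\lambda)=\iu^\lambda$ on this window. Hence
\begin{equation}\label{eq:FW}
\rank(F-W)\le2e^{-2k}|G| .
\end{equation}
For integers $|v|\le3N$ and $0\le h\le D$, we have $|\binom vh|\le\binom{3N+h}{h}\le\binom{4N}{h}$. Since $H$ is Hermitian,
\begin{equation}\label{eq:W}
\|W\|\le2^{D/2}\sum_{h\le D}\binom{4N}h\le\Big(\frac{4\sqrt2\,eN}{D}\Big)^D\le(3u)^D .
\end{equation}
The matrix $W$ is a linear combination of products of at most $D$ of the operators $H_l$. So $W_{xy}=0$ whenever $x$ and $y$ differ on more than $D$ axes.

\emph{Step 3: the decomposition.}
Put $S_0=W\Delta'W^*$. Then
\[
M-S_0=F(\Delta-\Delta')F^*+(F-W)\Delta'F^*+W\Delta'(F-W)^* .
\]
By \eqref{eq:delta} and \eqref{eq:FW}, its rank is at most
\[
5e^{-2k}|G|\le5qn\,e^{-k}\le5q\,n^{1-1/\log q}.
\]
The matrix $S_0$ is supported on the pairs that differ on at most $2D$ axes. This set does not depend on $t$, and each of its rows has at most $(eN/2D)^{2D}\pi_m^{2D}\le u^{10D}$ elements. By \eqref{eq:delta} and \eqref{eq:W}, the entries of $S_0$ have modulus at most $(3u)^{2D}e^k2^{k/2}\|t\|_2$.

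Both $u^{10D}$ and $(3u)^{2D}e^k2^{k/2}$ are $\exp(O(uk\log u))=n^{O(1/u)}$. Choose $u=\Theta(1/\eta)$ so that both are at most $n^\eta$. Restrict to the rows and columns $x(i)$, and let $S$ be the real part of $S_0$. Since $T$ is real, taking real parts at most doubles the rank of the difference. For large $n$, we get $\rank(T-S)\le n^{1-1/(2\log q)}$. Finally, $\log q=\Theta(\eta^{-2}\log(1/\eta))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $\delta=\eta/5$. Apply Lemma~\ref{lem:dec} at size $2n$ with parameter $\delta$, obtaining $\Omega$ and $\kappa$. We may assume $\kappa\le\delta$. Put $h=\lceil n^{1-\kappa/2}\rceil$ and $w=\lceil n^{\kappa/2}\rceil$.

\emph{Step 1: bounding the range of the bias.}
Split the rows into at most $n/h+1$ intervals of length at most $h$. Call column $j$ \emph{inner} if $h\le j<n-h$. For an interval $I$, let
\[
O_I=\{j-i: i\in I,\ j\text{ inner}\},\qquad M_I=\max_{s\in O_I}b_s .
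\]
Every offset in $O_I$ occurs in every row of $I$, because $j-i+i'\in[n]$ for $i,i'\in I$ and inner $j$. Thus $\sum_je^{B_{ij}}\ge e^{M_I}$ for all $i\in I$.

Set $t^I_s=\max(b_s-M_I,-4\log n)$ for $s\in O_I$, and $t^I_s=0$ otherwise. Then $\|t^I\|_2\le4\sqrt{2n}\log n$. Let $B'_{ij}=M_I+t^I_{j-i}$ for $i\in I$ and inner $j$, and let $B'=B$ on the other columns. We have $B'\ge B$ entrywise, and
\begin{equation}\label{eq:clip}
B'_{ij}>B_{ij}\quad\Longrightarrow\quad A^0_{ij}\,e^{B'_{ij}-B_{ij}}\le n^{-4}.
\end{equation}

\emph{Step 2: lowering the rank.}
Fix a shift $\tau\in[n]$. The $2n\times2n$ Toeplitz matrix with symbol $s\mapsto t^I_{s-\tau}$ has entry $t^I_{j-i}$ at $(i,j+\tau)$. Let $S^I$ be its sparse part from Lemma~\ref{lem:dec}. Define $S_{ij}=S^I_{i,j+\tau}$ for $i\in I$ and inner $j$, and $S=0$ on the other columns. Then
\[
\rank(B'-S)\le(n/h+1)\big((2n)^{1-\kappa}+1\big)+2h=O(n^{1-\kappa/2}),
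\]
and $|S_{ij}|\le\Gamma:=4(2n)^{1/2+\delta}\log n$.

\emph{Step 3: making the changes negative.}
Split the rows again, now into $\lceil n/w\rceil$ groups of size at most $w$. Let $J_{ij}=1$ if $(i',j+\tau)\in\Omega$ for some $i'$ in the group of $i$, and $J_{ij}=0$ otherwise. Rows of $J$ in the same group are equal, so $\rank J\le\lceil n/w\rceil$. The support of $J$ contains that of $S$. Hence $Z=B'-S-\Gamma J$ has rank $O(n^{1-\kappa/2})$ and satisfies
\begin{equation}\label{eq:side}
-2\Gamma J_{ij}\le Z_{ij}-B'_{ij}\le0 .
\end{equation}

\emph{Step 4: avoiding the attention mass.}
Let $\mu_i=\sum_jA^0_{ij}J_{ij}$. The set $\Omega$ does not depend on $\tau$. So for a uniformly random $\tau$, each $J_{ij}$ equals $1$ with probability at most $w(2n)^\delta/n$. Fix $\tau$ with $\sum_i\mu_i\le w(2n)^\delta$.

At most $h$ rows have $\mu_i>w(2n)^\delta/h$. Replace these rows of $Z$ by the rows of $B$, so that they have no error. The rank is still $O(n^{1-\kappa/2})$, which is at most $n^{1-\kappa/3}$ for large $n$. All remaining rows have $\mu_i=O(n^{-1+2\delta})$.

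\emph{Step 5: the losses.}
Fix a remaining row $i$, and let $X_j=Z_{ij}-B_{ij}$. If $X_j<0$, then \eqref{eq:side} and $B'\ge B$ give $J_{ij}=1$ and $|X_j|\le2\Gamma$. If $X_j>0$, then \eqref{eq:clip} and \eqref{eq:side} give $A^0_{ij}e^{X_j}\le n^{-4}$. Since $x^p\le e^x$ for $x\ge0$ and $1\le p\le2$,
\[
\sum_jA^0_{ij}|e^{X_j}-1|\le\mu_i+n^{-3},
\qquad
\sum_jA^0_{ij}|X_j|^p\le(2\Gamma)^p\mu_i+n^{-3}.
\]
For any admissible $C$, we have $A_{ij}\le e^{2R}A^0_{ij}$. So $\alpha:=\sum_jA_{ij}|e^{X_j}-1|$ is $O_R(n^{-1+2\delta})$.

Now $\hat A_{ij}=A_{ij}e^{X_j}/\zeta$, where $\zeta=\sum_jA_{ij}e^{X_j}$ satisfies $|\zeta-1|\le\alpha$. It follows that $\|A_i-\hat A_i\|_1\le2\alpha$. For large $n$ we also have $|\log\zeta|\le2\alpha$, so the $L_p$ loss is at most
\[
2\sum_jA_{ij}|X_j|^p+2(2\alpha)^p=O_R\big(n^{-1+p/2+4\delta}\log^2n\big),
\]
uniformly in $p\in[1,2]$. The KL divergence is at most the $L_1$ loss. Since $5\delta=\eta$, all the bounds follow for large $n$.
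\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}}

\begin{proof}
We apply a spectral argument to a short submatrix, in the manner of \cite{kr}. Let $E_{ij}=\log(\hat A_{ij}/A_{ij})$. The matrix $B+E$ differs from $Z$ by a constant in each row, so its rank is at most $r=d+1$. Keep the $m=50r\le n$ rows of smallest loss, and write $\tilde B,\tilde E$ for the resulting $m\times n$ matrices.

Let $\Pi$ be the orthogonal projection of $\R^m$ onto the complement of the column space of $\tilde B+\tilde E$. Then $\Pi\tilde B=-\Pi\tilde E$ and
\[
\|\Pi\tilde B\|_F^2\ge mn-r\|\tilde B\|^2\ge mn-25rn=mn/2 .
\]
Each column of $\Pi\tilde B$ has squared norm at most $m$. So at least $n/3$ of its columns have squared norm at least $m/4$. The corresponding columns of $\tilde E$ also have squared norm at least $m/4$.

Each loss has the form $\sum_jA_{ij}\psi(E_{ij})$, where $\psi(x)$ is $|e^x-1|$, $e^x-1-x$ or $|x|^p$. For KL, this uses $\sum_jA_{ij}e^{E_{ij}}=1$. In all three cases,
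\[
\psi(x)\ge\tfrac13\,\omega(x^2),\qquad\text{where }\omega(v)=\min(v,v^{1-a}).
\]
The function $\omega$ is nondecreasing and concave with $\omega(0)=0$, so it is subadditive. In each of the columns found above,
\[
\sum_i\psi(\tilde E_{ij})\ge\tfrac13\,\omega(m/4)\ge m^{1-a}/12 .
\]
Since $A_{ij}\ge e^{-2}/n$, the mean loss over the kept rows is at least $m^{-a}/(36e^2)$. The mean over all rows is no smaller. This proves the theorem.

For the corollary, use Theorem~\ref{thm:upper} with $\eta=\min(a-\theta,1/2)$ when $\theta<a$. When $\theta\ge a$, either $d>n/50-1$ or $c(d+1)^{-a}\le n^{-\theta}$. The latter gives $d=\Omega(n)$ if $a>0$, and is impossible for large $n$ if $a=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}

\begin{proof}
Let $H\subseteq\mathbb Z/n\mathbb Z$ be a set of $s$ heaviest offsets. Write $A^0_i(V)$ for the mass of row $i$ on a set $V$ of columns.

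(i) Draw $m=2(r+1)$ independent uniform rows $i_1,\dots,i_m$, and put $H_l=i_l+H$. Call $l$ \emph{good} if $H_l$ is disjoint from every other $H_{l'}$ and
\[
\sum_{l'\ne l}A^0_{i_l}(H_{l'})\le1/s .
\]
Disjointness fails with probability at most $ms^2/n\le1/4$. The sum has expectation at most $ms/n$, so it exceeds $1/s$ with probability at most $1/4$. Hence some outcome has $r+1$ good indices. Keep only these.

If $\rank Y\le r$, there are coefficients with $\sum_l\beta_lY_{i_l}=0$ and $\sum_l|\beta_l|=1$. Restricting to the disjoint sets $H_l$ gives
\[
\max_i\|A_i^0-Y_i\|_1\ge\Big\|\sum_l\beta_lA^0_{i_l}\Big\|_1
\ge\sum_l\Big(|\beta_l|\sigma(s)-\sum_{l'\ne l}|\beta_{l'}|A^0_{i_{l'}}(H_l)\Big)
\ge\sigma(s)-\frac1s .
\]

(ii) Take $s=\lceil n^\delta\rceil$, and obtain $T$ from $A^0$ by setting the offsets in $H$ to zero. The remaining entries of a row are at most $1/s$ and sum to at most $1$. Each residue occurs at most twice in the Toeplitz symbol, so $\|t\|_2^2\le2/s$. Apply Lemma~\ref{lem:dec} with $\eta=\delta/10$, and let $Y=T-S$. For large $n$, the error in each row is at most
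\[
\sigma(s)+n^{\delta/5}\sqrt{2/s}\le\sigma(s)+n^{-\delta/4}.
\]

Both outer limits in the last assertion exist by monotonicity. Part (ii) shows that the left side is at most the right side. Part (i), with $r=\lfloor n^{1-\gamma}\rfloor$ and $s=\lceil n^{\gamma/3}\rceil$, gives the reverse inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pos}}

\begin{proof}
We use the standard discrepancy bound for rectangles. By \eqref{eq:rs}, each sign occurs $n/2+O(\sqrt n)$ times in a row of $B$. So $\sum_jA^0_{ij}B_{ij}=\tanh1+O(n^{-1/2})\ge0.75$. It follows that $\sum_{ij}B_{ij}Y_{ij}\ge0.65n$, while $Y$ has total mass at most $1.1n$.

The matrix $Y$ is a sum of $r$ terms $fg^\top$ with $f,g\ge0$. Each term is a mixture of rectangles:
\[
fg^\top=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{f>x\}}\mathbf 1_{\{g>y\}}^\top\,dx\,dy .
\]
On a rectangle of area $V$, the sum of $B$ is at most $5\sqrt{nV}$. This is at most $V/10$ when $V\ge2500n$. So the rectangles of area at least $2500n$ contribute at most $0.11n$ to $\sum B_{ij}Y_{ij}$.

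For one term, sort $f$ and $g$ in decreasing order and number their coordinates from $1$. Its smaller rectangles then lie in the region $\{(i,j):ij<2500n\}$, which has at most $2500n(1+\log n)$ cells. Since $A^0_{ij}\le e^2/n$, the mass of $Y$ on the union of these $r$ regions is at most $2500e^2r(1+\log n)+0.1n$. By nonnegativity, this also bounds the contribution of the smaller rectangles. Hence $0.44n\le2500e^2r(1+\log n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}
Let $d=\rank Z$. Let $\Pi$ be the orthogonal projection onto the span of the rows of $Z$ and the all-ones vector. For $2\le l\le\log_2n$, let $e_{i,l}$ be the unit vector with entry $2^{-l/2}\rho_t$ at position $(i+t)\bmod n$ for $t<2^l$, and zero elsewhere. For fixed $l$, these vectors are the rows of a circulant of norm at most $\sqrt2$, by \eqref{eq:rs}. Thus
\begin{equation}\label{eq:frame}
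\sum_i\|\Pi e_{i,l}\|_2^2\le2(d+1).
\end{equation}

Fix a row $i$ and index it by the offset $t$. Subtract from $Z_i$ a constant that strictly separates the entries with $\rho_t=1$ from those with $\rho_t=-1$. The resulting vector $z$ is in the range of $\Pi$ and has $\rho_tz_t>0$. Therefore
\[
w_l:=\langle z,e_{i,l}\rangle=2^{-l/2}\sum_{t<2^l}|z_t| .
\]
Each sign occurs at least $2^l/4$ times among the first $2^l$ terms of $\rho$. For $l=2$ this is immediate, and for $l\ge3$ it follows from \eqref{eq:rs} at $z=1$.

If $t<2^l\le t'$ and $\rho_t=\rho_{t'}$, the hypothesis gives $|z_t|>|z_{t'}|$. So $|z_{t'}|\le4\cdot2^{-l/2}w_l$ for all $t'\ge2^l$. The offsets in $[2^l,2^{l+1})$ thus contribute at most $16w_l^2$ to $\|z\|_2^2$. The first four offsets contribute at most $4w_2^2$. Hence
\[
\|z\|_2^2\le20\sum_lw_l^2\le20\,\|z\|_2^2\sum_l\|\Pi e_{i,l}\|_2^2 .
\]
Divide by $\|z\|_2^2$, sum over $i$ and use \eqref{eq:frame}. This gives $n\le40(d+1)\log_2n$.
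\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}

\begin{proof}
Let $B$ have entries $\pm1$, and define $E_{ij}=\log(\hat A_{ij}/A_{ij})$. An entry with $|E_{ij}|\ge1$ contributes at least $e^{-2}(1-e^{-1})/n$ to the total variation of its row. So the matrix $B+E$, which has rank at most $r=d+1$, has the sign of $B$ on at least $88\%$ of its entries.

Warren's theorem \cite{warren} states that $M$ real polynomials of degree at most $D$ in $v\le M$ variables take at most $(4eDM/v)^v$ sign patterns with no zero. Hence $m\times m$ matrices of rank at most $r\le m/2$ have at most $(4em/r)^{2mr}$ such patterns. Zero entries can be removed by perturbing the factors, without changing the other signs.

A uniform $m\times m$ sign matrix agrees with a given pattern on at least three quarters of its entries with probability at most $e^{-m^2/8}$. So if $r\le cm$, it has such agreement with some pattern of rank at most $r$ with probability at most $e^{-m^2/10}$. Taking $m=n$ proves (ii).

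For (i), choose the $b_s$ independently and uniformly from $\{\pm1\}$, and put $m=\lfloor\sqrt n\rfloor$. In the leading $m^2\times m^2$ submatrix, split the rows into intervals of length $m$ and the columns into residue classes modulo $m$. This gives at most $n$ blocks. Each block has $m^2$ distinct offsets, so it is a uniform sign matrix. For large $n$, agreement on $88\%$ of all entries implies agreement on three quarters of some block. If $r\le cm$, this has probability at most $ne^{-m^2/10}<1$.

For (iii), the rows of $B+E$ lie in a fixed subspace of dimension at most $r$ that contains the all-ones vector. Adding a small multiple of that vector removes zeros, and the subspace has at most $(4en/r)^r$ sign patterns with no zero. Each row of the random RPE is uniform on $\{\pm1\}^n$. The probability that some row agrees with one of these patterns in three quarters of its entries is at most $n(4en/r)^re^{-n/8}$. This is less than $1$ when $r\le cn$ and $n$ is large.
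\end{proof}

\end{document}
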